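# ON ADDING CONSTRAINTS ONE AT A TIME: A DIMENSION THRESHOLD AND A LOCALITY THEOREM FOR THE METRIC INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study when conditions on small subsystems yield the metric inequality for a large system of constraints, with a constant independent of the number of constraints. The constraints sit at the vertices of a graph of bounded degree, only neighbors share variables, and distances are measured in an $\ell^p$ norm, $1\le p<\infty$. Suppose first that a single constraint can be added to any small subsystem at bounded cost. For smooth scalar constraints on the lattice $\mathbb Z^\nu$, this suffices if and only if $\nu\le p/(p-1)$, which means $\nu\le2$ for the Euclidean norm. Above this threshold even the Karush-Kuhn-Tucker conditions can fail. The positive result extends to arbitrary closed sets when $\nu=1$, and up to the threshold when the additions do not increase the other violations. Suppose next that the small subsystems satisfy the metric inequality itself, with a common constant. For $1<p<\infty$, this suffices for all systems of closed sets if and only if the graph has the metric sparsification property (for connected graphs, Yu's property A). We derive exact penalty parameters and multiplier bounds independent of the size of the problem.

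**Keywords:** metric inequality · constraint qualification conditions · graph-structured optimization · property A · exact penalization

**Mathematics Subject Classification (2020):** 90C46 · 49J53 · 90C06 · 51F30

## 1 Introduction and preliminaries

This work starts from a question of Durea, Maxim and Strugariu [7]. When a constraint is added to an optimization problem, how can one retain the optimality conditions without verifying a qualification condition for the enlarged system as a whole? For an old feasible set $A$ and a new constraint set $B$, their answer is the inequality
$$d(x,A\cap B)\le\mu\,d(x,B)\quad\text{for }x\in A\text{ near }\bar x.\tag{1.1}$$
They show that it is equivalent to the metric inequality, also called linear regularity (see [2], [15]), and that $\mu$ controls both penalty parameters and Lagrange multipliers.

Models in dynamic and network optimization are assembled from very many constraints, each involving a small part of the variables. Applying (1.1) $m$ times gives a constant of order $(1+\mu)^m$, and the last application still involves the whole system. We ask when one can do without both drawbacks: only subsystems of bounded size are to be tested, and the resulting constant is to be independent of $m$. The answer depends on the graph that records which constraints share variables.

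The second section treats single additions. We assume that (1.1) holds with a common constant whenever a constraint is added to a small subsystem. For smooth scalar constraints and the $\ell^p$ norm, Theorem 2.5 gives a size-independent metric inequality when the graph has polynomial growth of degree at most $p/(p-1)$. It also gives counterexamples on every lattice of higher dimension. In the Euclidean case the dividing line is therefore the one between recurrent and transient lattices. For arbitrary closed sets we prove the positive statement for multistage systems (Theorem 2.7), and in the whole range under a stronger form of (1.1) (Theorem 2.3). The third section assumes the metric inequality on small subsystems of arbitrary closed sets. For $1<p<\infty$ we determine all graphs of bounded degree on which it passes to the whole system (Theorem 3.3). On lattices we also find the sharp order of the subsystem diameter that has to be tested. The fourth section contains the consequences for penalization and optimality conditions, and the last one records what remains open.

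In optimization, the closest work known to us is that of Shin, Anitescu and Zavala [17]. They obtain size-independent sensitivity estimates under uniform linear independence and second-order conditions, for which they give blockwise sufficient conditions. We assume neither linear independence nor the Mangasarian-Fromovitz condition. For linear operators, norms and lower norms can be localized under property A ([5], [10], [19]), and localization of norms characterizes this property [16]. For linearly independent linear equations, the positive part of Theorem 3.3 amounts to this known localization; what is new is its validity for nonlinear, nonconvex and redundant constraints. The finite-size criteria for spectral gaps of quantum spin systems ([9], [1]) are related results about subspaces of a tensor product.

Several ideas in the proofs are borrowed. Cutting along a layer chosen by averaging is De Giorgi's slicing device. The two halves of Theorem 2.5 adapt the cutset criterion for recurrence [14] and the flow criterion for transience [11]. The passage from a small boundary term to exponential decay is familiar from statistical mechanics [18].

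We now fix the notation. The open and closed balls are $B(x,s)$ and $D(x,s)$, and $d(x,\emptyset)=\infty$. We write $N$ and $\partial$ for the limiting normal cone and subdifferential [13]. Throughout, $1\le p<\infty$ and $1/p+1/q=1$. We let $G$ be a finite or infinite graph with degrees at most $\Delta$, where $\Delta\ge1$, and put $\sigma:=\Delta+1$. Its path metric is $\varrho$, infinite between different components. For a vertex or a set of vertices $F$ we put $G(F,n):=\{j\mid\varrho(j,F)\le n\}$.

**Definition 1.1** *A system on $G$ consists of a finite set $I$ of vertices, a finite product $X=\prod_{v\in V}X_v$ of Banach spaces with the norm $\|x\|=(\sum_v\|x_v\|^p)^{1/p}$, sets $V_i$ $(i\in I)$ covering $V$, and residuals $r_i:X\to[0,\infty)$, such that $V_i\cap V_j=\emptyset$ whenever $\varrho(i,j)\ge2$, and*
$$|r_i(x)-r_i(y)|\le\|x-y\|_i,\qquad\text{where }\ \|z\|_i:=\Big(\sum_{v\in V_i}\|z_v\|^p\Big)^{1/p}.$$

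The constraint sets are $M_i:=r_i^{-1}(0)$. The basic example is $r_i=d(\cdot,M_i)$, where $M_i$ is any nonempty closed set described by the variables in $V_i$. Each variable occurs in at most $\sigma$ constraints, so
$$\|z\|^p\le\sum_{i\in I}\|z\|_i^p\le\sigma\|z\|^p.\tag{1.2}$$
For a subsystem $J\subset I$ put $M_J:=\bigcap_{j\in J}M_j$, with $M_\emptyset=X$, and $r_J(x):=(\sum_{j\in J}r_j(x)^p)^{1/p}$. We say that $J$ satisfies the *metric inequality* with constant $\kappa$ on $\Omega\subset X$ if
$$d(x,M_J)\le\kappa\,r_J(x),\quad\forall x\in\Omega.$$

To treat local and global statements together, we call $x$ *$K$-admissible* if $D(x,Kr_I(x))\subset\Omega$. For $\Omega=X$ every point is $K$-admissible. If $\bar x\in M_I$ and $\Omega=B(\bar x,s)$, then by (1.2) every point of $B(\bar x,s/(1+K\sigma^{1/p}))$ is $K$-admissible.

We shall repeatedly truncate a correction $z\in X$ around a set of vertices $F$. Put
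$$h(v):=\min\{\varrho(i,F)\mid i\in I,\ v\in V_i\}.$$
For an integer $s\ge1$, let $z^s$ retain the components of $z$ with $h(v)<s$, and let $\zeta^s$ retain those with $h(v)=s$, all other components being zero. Then $\|z^s\|\le\|z\|$ and $\sum_s\|\zeta^s\|^p\le\|z\|^p$.

**Lemma 1.2** *Let $x,z\in X$ and $j\in I$.*

*(i) If $\varrho(j,F)<s$, then $r_j(x+z^s)=r_j(x+z)$.*

*(ii) If $\varrho(j,F)=s$, then $r_j(x+z^s)\le r_j(x+z)+\|\zeta^s\|_j$.*

*(iii) If $\varrho(j,F)>s$, then $\|z^s\|_j=0$ and $r_j(x+z^s)=r_j(x)$.*

**Proof.** Distinct constraints that share a variable are adjacent, whence
$$\varrho(j,F)-1\le h(v)\le\varrho(j,F),\quad\forall v\in V_j.\tag{1.3}$$
In the three cases, $z^s$ therefore agrees on $V_j$ with $z$, $z-\zeta^s$ and $0$, respectively. □

**Lemma 1.3** *Let $R\ge1$ be an integer, let $F$ be the union of sets $F_a$ at mutual distances at least $2R+2$, and put $W_a:=I\cap G(F_a,R)$. Suppose that $D(x,\kappa r_{W_a}(x))$ meets $M_{W_a}$ for every $a$. Then there are $z\in X$ and $s\in\{1,\dots,R\}$ such that $\|z\|\le\kappa r_I(x)$, $r_j(x+z)=0$ whenever $\varrho(j,F)\le R$, and*
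$$\sum_{\varrho(j,F)=s}r_j(x+z^s)^p\le\frac{\sigma\kappa^p}{R}\,r_I(x)^p.$$

**Proof.** The correction that brings $x$ into $M_{W_a}$ may be taken to vanish outside $\bigcup_{j\in W_a}V_j$. These sets of variables are pairwise disjoint, because the sets $W_a$ are at mutual distances at least $2$. The sum $z$ of the corrections thus has the first two properties. Choose $s\le R$ with $\|\zeta^s\|^p\le\|z\|^p/R$, and apply Lemma 1.2 (ii) and (1.2). □

## 2 Adding constraints one at a time

We say that $i\in I$ can be added to $J\subset I$ at cost $\mu>0$ on $\Omega$ if
$$d(x,M_J\cap M_i)\le\mu\,r_i(x),\quad\forall x\in M_J\cap\Omega.\tag{2.1}$$
For $r_i=d(\cdot,M_i)$ this is (1.1). Direct iteration gives the following estimate, in which $\kappa_n:=(1+2\mu)^n$.

**Lemma 2.1** *Let $W\subset I$, and suppose that (2.1) holds whenever $J\cup\{i\}\subset W$. If at most $n$ constraints of $W$ are violated at $x$ and $D(x,\kappa_nr_W(x))\subset\Omega$, then this ball meets $M_W$.*

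**Proof.** Start from the constraints of $W$ satisfied at $x$, and add the others one by one. If the current point is at distance $\delta$ from $x$, the next residual is at most $r_W(x)+\delta$. By (2.1), a move of length at most $2\mu(r_W(x)+\delta)$ removes it and preserves the constraints already added. Hence $r_W(x)+\delta$ grows by a factor of at most $1+2\mu$ at each step. □

Exponential growth is unavoidable if (2.1) is known along only one ordering of the constraints.

**Example 2.2** In $\mathbb R^m$ take $M_1=\{x\mid x_1\le0\}$, $M_i=\{x\mid x_i\le2x_{i-1}\}$ for $i\ge2$, and $r_i=d(\cdot,M_i)$. By lowering $x_i$, one adds $i$ to $\{1,\dots,i-1\}$ at cost $3$. However, the point with $x_i=2^{i-1}$ has $r_I(x)=1$ and $d(x,M_I)\ge2^{m-1}$.

We therefore test additions in all orders, but only inside small subsystems. We begin with a stronger condition, in which the old constraints may be violated and their violations must not increase:
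$$d\big(x,\{y\in M_i\mid r_j(y)\le r_j(x),\ \forall j\in J\}\big)\le\mu\,r_i(x),\quad\forall x\in\Omega.\tag{2.2}$$
For $x\in M_J$ this is (2.1). The assumption on the graph is that, for some finite $b,\nu\ge1$,
$$|G(i,n)|\le b\,n^\nu\quad\text{for every vertex }i\text{ and every }n\ge1.\tag{2.3}$$

**Theorem 2.3** *Suppose that (2.3) holds with $\nu\le q$, and let $\mu>0$. There are $R$ and $K$, depending only on $\mu,p,b,\nu$, with the following property. Let a system on $G$ satisfy (2.2) for every $i\in I$, with $J=I\cap G(i,R)$. Then for every $K$-admissible $x$ there is $y\in M_I$ such that $\|y-x\|\le Kr_I(x)$ and*
$$\|y-x\|_l\le8\mu\sum_{j\in I}2^{-\varrho(l,j)/R}\,r_j(x),\quad\forall l\in I.\tag{2.4}$$

**Proof.** Fix an integer $n\ge(16b\mu)^p$ and put
$$R:=2^n,\qquad\Gamma:=1+b\sum_{t\ge1}t^\nu2^{-t/R},\qquad K:=8\mu\Gamma.$$

We first repair one constraint by a local correction. Let $u\in\Omega$ and $\tau:=r_i(u)>0$. By (2.2), there is $z$ with $\|z\|\le2\mu\tau$, $r_i(u+z)=0$, and $r_j(u+z)\le r_j(u)$ whenever $\varrho(i,j)\le R$. Truncate $z$ around $F=\{i\}$ and put
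$$H_s:=\sum_{j\in I,\ \varrho(i,j)=s}\|\zeta^s\|_j.$$
Among the $n$ ranges $2^k\le s<2^{k+1}$, $0\le k<n$, there is one on which $\sum_s\|\zeta^s\|^p\le\|z\|^p/n$. By (2.3), each variable occurs in at most $b$ constraints. On this range, Hölder's inequality and $\nu\le q$ give
$$\sum_{2^k\le s<2^{k+1}}H_s\le\big(b\,2^{(k+1)\nu}\big)^{1/q}\Big(\frac{b\|z\|^p}{n}\Big)^{1/p}\le2^{k+1}b\,n^{-1/p}\|z\|.$$
The sum has $2^k$ terms, so $H_s\le4b\mu n^{-1/p}\tau\le\tau/4$ for some $s<R$. Put $u':=u+z^s$. By Lemma 1.2,
$$r_i(u')=0,\qquad r_j(u')\le r_j(u)+\eta_j\quad(j\ne i),\qquad\sum_j\eta_j\le\tau/4,\tag{2.5}$$
where $\eta_j\ge0$. Moreover, $\|u'-u\|\le2\mu\tau$, and both $\eta_j$ and $\|u'-u\|_j$ vanish when $\varrho(i,j)>R$.

Next, put $\omega_{lj}:=2^{-\varrho(l,j)/R}$ and $\Phi_l:=\sum_{j\in I}\omega_{lj}r_j$. If $\varrho(i,j)\le R$, then $\omega_{lj}\le2\omega_{li}$. Thus (2.5) gives $\Phi_l(u)-\Phi_l(u')\ge\omega_{li}\tau/2$. Also, $\omega_{li}\ge1/2$ whenever $\|u'-u\|_l\neq0$. Consequently,
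$$\|u'-u\|_l\le4\mu\,\omega_{li}\tau\le8\mu\big(\Phi_l(u)-\Phi_l(u')\big),\quad\forall l\in I.\tag{2.6}$$

Now start from $x^0=x$ and obtain $x^{k+1}$ by repairing in this way a constraint with the largest residual $\tau_k$ at $x^k$. We stop if $\tau_k=0$. Summing (2.6), we get
$$\|x^k-x\|_l\le8\mu\Phi_l(x),\quad\forall l\in I.$$
The matrix $(\omega_{lj})$ is symmetric with row sums at most $\Gamma$, so its norm on $\ell^p$ is at most $\Gamma$. By (1.2), $\|x^k-x\|\le Kr_I(x)$. Hence $x^k\in\Omega$ and the construction can continue.

By (2.5), $\sum_jr_j$ decreases by at least $3\tau_k/4$ at step $k$, so $\sum_k\tau_k<\infty$. Since $\|x^{k+1}-x^k\|\le2\mu\tau_k$, the sequence stops or converges. Its last point or its limit $y$ has zero residuals and satisfies both estimates. □

For the smooth constraints that motivated [7], condition (2.2) follows from (2.1). We call a system *smooth* if $X$ is finite dimensional and each residual is $r_i=g_i^+$ (an inequality) or $r_i=|g_i|$ (an equality), where $g_i:X\to\mathbb R$ is continuously differentiable and $|g_i(x)-g_i(y)|\le\|x-y\|_i$. It is *affine* if, in addition, every $g_i$ is affine.

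For local questions the Lipschitz bound is a normalization, obtained by scaling $g_i$ and changing it away from $\bar x$. If $g_i(\bar x)=0$ and $\nabla g_i(\bar x)\ne0$, we may scale so that $\|\nabla g_i(\bar x)\|=1/2$. Then $r_i\le d(\cdot,M_i)\le3r_i$ near $\bar x$, and (2.1) is (1.1) up to a factor of $3$.

**Lemma 2.4** *Consider a smooth system, $W\subset I$ and $\bar x\in M_W$. Suppose that (2.1) holds on a neighborhood of $\bar x$ whenever $J\cup\{i\}\subset W$. Then (2.2) holds with constant $2\mu$, on a possibly smaller neighborhood, for $J=W$ and every $i\in W$. For an affine system the same is true with both neighborhoods replaced by $X$, and no point $\bar x$ is needed.*

**Proof.** A *pattern* is a nonempty set $J\subset W$ together with functions $\tilde g_j\in\{g_j,-g_j\}$, $j\in J$, where $\tilde g_j=g_j$ for inequalities. Thus $\tilde g_j\le0$ on $M_j$. The pattern *occurs* at $y$ if $\tilde g_j(y)>0$ for all $j\in J$. It is *persistent* if it occurs arbitrarily close to $\bar x$, in which case $\tilde g_j(\bar x)=0$ for $j\in J$. There are finitely many patterns, so only persistent ones occur near $\bar x$. Put $a_j:=\nabla\tilde g_j(\bar x)$. We claim that every persistent pattern satisfies
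$$\max_{j\in J}\lambda_j\le\mu\Big\|\sum_{j\in J}\lambda_ja_j\Big\|,\quad\forall\lambda\in\mathbb R_+^J.\tag{2.7}$$

Suppose first that the $a_j$ are linearly independent, and fix $i\in J$. For small $t>0$, the implicit function theorem gives points $x_t\to\bar x$ with $\tilde g_i(x_t)=t$ and $\tilde g_j(x_t)=0$ for $j\in J\setminus\{i\}$. By (2.1), there is $y_t\in M_J$ with $\|x_t-y_t\|\le\mu t$. Then
$$\lambda_it\le\sum_j\lambda_j\big(\tilde g_j(x_t)-\tilde g_j(y_t)\big)\le\Big(\Big\|\sum_j\lambda_ja_j\Big\|+o(1)\Big)\mu t,$$
which proves (2.7) in this case.

Next, no persistent pattern admits a nonzero $\lambda\ge0$ with $\sum_j\lambda_ja_j=0$. Otherwise, after passing to a subpattern, we may assume that all $\lambda_j$ are positive. Let $y\to\bar x$ through points where the pattern occurs. Lemma 2.1 gives $y'\in M_J$ with $\|y-y'\|=O(r_J(y))$, and
$$\big(\min_j\lambda_j\big)\,r_J(y)\le\sum_j\lambda_j\big(\tilde g_j(y)-\tilde g_j(y')\big)=o(\|y-y'\|),$$
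a contradiction. It follows that each nonempty set $\{\lambda\in\mathbb R^J_+\mid\sum_j\lambda_ja_j=\xi\}$ is a bounded polyhedron. Its vertices are supported on linearly independent families, so their coordinates are at most $\mu\|\xi\|$. This proves (2.7).

On a small neighborhood of $\bar x$ we have $\|\nabla g_j(y)-\nabla g_j(\bar x)\|\le1/(3\mu|W|)$ for all $j\in W$. There, by (2.7), every pattern occurring at $y$ satisfies
$$\max_{j\in J}\lambda_j\le\frac{3\mu}2\Big\|\sum_{j\in J}\lambda_j\nabla\tilde g_j(y)\Big\|,\quad\forall\lambda\in\mathbb R_+^J.\tag{2.8}$$

Finally, take $x$ near $\bar x$ and $i\in W$. With $T:=3\mu|W|$, define
$$\varphi_i:=2\mu r_i,\qquad\varphi_j:=T\,(r_j-r_j(x))^+\quad(j\in W\setminus\{i\}),\qquad\psi:=\Big(\sum_{j\in W}\varphi_j^2\Big)^{1/2}.$$
Let $y$ minimize $\psi+\|\cdot-x\|$. Then $\|y-x\|\le\psi(x)=2\mu r_i(x)$, so (2.8) applies at $y$. It remains to show that $\psi(y)=0$.

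Suppose not. Each $\varphi_j^2$ is continuously differentiable, so $\psi$ is differentiable at $y$, and minimality gives $\|\nabla\psi(y)\|\le1$. Put $\alpha_j:=\varphi_j(y)/\psi(y)$. The indices with $\alpha_j>0$ carry a pattern occurring at $y$, and
$$\nabla\psi(y)=\sum_{\alpha_j>0}\lambda_j\nabla\tilde g_j(y),\qquad\lambda_i=2\mu\alpha_i,\quad\lambda_j=T\alpha_j\ \ (j\ne i).$$
By (2.8), $\alpha_i\le3/4$ and $\alpha_j\le1/(2|W|)$ for $j\ne i$. This contradicts $\sum_j\alpha_j^2=1$.

In the affine case, call a pattern persistent if it occurs anywhere. The points $x_t$ are found by solving linear equations, all remainder terms vanish, and the argument applies to every $x\in X$. □

We can now state the main result of this section.

**Theorem 2.5 (dimension threshold)** *(i) Suppose that (2.3) holds with $\nu\le q$, and let $\mu>0$. There are $R$ and $K$, depending only on $\mu,p,b,\nu$, with the following property. Let a smooth system on $G$ satisfy (2.1) near $\bar x\in M_I$ whenever $\operatorname{diam}(J\cup\{i\})\le2R$. Then for every $x$ near $\bar x$ there is $y\in M_I$ such that $\|y-x\|\le Kr_I(x)$ and (2.4) holds with $16\mu$ in place of $8\mu$. If the system is affine and these additions have cost $\mu$ on $X$, the conclusion holds for every $x\in X$.*

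*(ii) Let $G=\mathbb Z^\nu$ with $\nu>q$. There is $\mu$, depending only on $\nu$ and $p$, for which both of the following hold.*

*(a) There are affine systems with arbitrarily large $m=|I|$ that satisfy (2.2) on $X$ for all $i$ and $J$, while every constant in their metric inequality near $0\in M_I$ is at least $m^{1/q}$.*

*(b) For every $L$ there is a smooth system that satisfies (2.1) on $X$ whenever $\operatorname{diam}(J\cup\{i\})\le L$, but satisfies no metric inequality near $0\in M_I$. Moreover, $0$ is a local minimum of a linear function on $M_I$, and it has no Karush-Kuhn-Tucker multipliers.*

**Proof.** (i) Take $R$ and $K$ from Theorem 2.3, applied with $2\mu$. Its hypothesis follows from Lemma 2.4 with $W=I\cap G(i,R)$.

(ii) Let $Q:=\{1,\dots,2^k\}^\nu$, $k\ge1$. Orient the edges of $Q$ and attach a real variable to each of them. Write $\operatorname{div}_ux$ for the net outflow at $u\in Q$, so that $\sum_u\operatorname{div}_ux=0$. We claim that there is $C=C(\nu,p)$ such that any two distinct vertices $u,w$ are joined by a flow $z^{uw}$ with
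$$\operatorname{div}z^{uw}=\mathbf 1_u-\mathbf 1_w,\qquad\|z^{uw}\|\le C.\tag{2.9}$$

Consider the nested dyadic cubes that contain $u$. The uniform probability on the cube of side $n$ is carried to the uniform probability on the cube of side $2n$ in $\nu$ stages. At each stage, half of the mass of every point moves $n$ steps along one coordinate axis, and the box doubles in that direction. A stage uses at most $(2n)^\nu$ edges, each carrying at most $n^{1-\nu}$. The corresponding flow thus has norm at most $2^{\nu/p}n^{1-\nu/q}$. Since $\nu>q$, these norms are summable over $n=1,2,4,\dots$. We obtain a flow of bounded norm from $u$ to the uniform probability on $Q$. Subtracting the flow constructed from $w$ proves (2.9).

Fix $w_0\in Q$, and put $c:=1/(2\nu+1)$ and $\mu:=C/c$.

(a) Take $I=Q\setminus\{w_0\}$ and the inequalities $g_u(x):=c\operatorname{div}_ux\le0$. The point $x-c^{-1}r_i(x)z^{iw_0}$ satisfies constraint $i$ and leaves the other $g_u$ unchanged. This gives (2.2). Now take $x=\sum_{u\in I}z^{uw_0}$. Then $r_I(x)=c\,m^{1/p}$ and $\operatorname{div}_{w_0}x=-m$, whereas $\operatorname{div}_{w_0}y\ge0$ for every $y\in M_I$. Hence
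$$d(x,M_I)\ge\frac m{2\nu}\ge m^{1/q}r_I(x).$$
By homogeneity, $d(tx,M_I)\ge m^{1/q}r_I(tx)$ for all $t>0$.

(b) Add one variable $x_0$ and the inequality
$$g_{w_0}(x):=c\,(\operatorname{div}_{w_0}x+1-\cos x_0)\le0,$$
so that now $I=Q$. Choose $k$ with $\operatorname{diam}Q>L$. If $\operatorname{diam}(J\cup\{i\})\le L$, there is $w\in Q\setminus(J\cup\{i\})$, and the point $x-c^{-1}r_i(x)z^{iw}$ proves (2.1).

Summing all the constraints gives $\cos x_0=1$ on $M_I$. For small $t>0$, the point with $x_0=t$ and zero flow is therefore at distance at least $t$ from $M_I$, while its residual is at most $t^2$. Finally, $0$ is a local minimum of $x\mapsto x_0$ on $M_I$. No multipliers exist, because every $\nabla g_u(0)$ has zero $x_0$-component. □

**Remark 2.6** The hypothesis of Theorem 2.5 (i) passes to subsystems, so all of them satisfy the metric inequality near $\bar x$ with the same $K$. Conversely, if all subsystems do so, then (2.1) holds with $\mu=K$. Up to the threshold, bounded cost of single additions is thus equivalent to a uniform metric inequality for all subsystems of a smooth system. The neighborhood of $\bar x$ may depend on the system, but $R$ and $K$ do not.

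For multistage systems, in which each stage shares variables only with the previous and the next one, condition (2.1) is sufficient without any smoothness or convexity.

**Theorem 2.7** *Let $G=\mathbb Z$ and $\mu>0$. There are $L$ and $K$, depending only on $\mu$ and $p$, such that every system on $G$ that satisfies (2.1) whenever $\operatorname{diam}(J\cup\{i\})\le L$ has $d(x,M_I)\le Kr_I(x)$ at all $K$-admissible points.*

**Proof.** Here $\sigma=3$. Choose an integer $R\ge3(2\kappa_2)^p$ and put $L:=4R$. Divide $\mathbb Z$ into consecutive blocks of $2R+1$ integers, colored alternately white and black. Blocks of one color are at mutual distances at least $2R+2$, and the $R$-neighborhood of a block has diameter $L$. We proceed in rounds. In each round we apply Lemma 1.3 and pass to the truncated correction, taking for $F$ the white blocks and the black blocks in turn.

In the first two rounds, Lemma 2.1 allows us to use $\kappa=\kappa_{L+1}$. Each of these rounds multiplies $r_I$ by at most $\gamma:=(1+3\kappa_{L+1}^p)^{1/p}$.

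After any round, all constraints in $F$ are satisfied. From the second round on, $F$ therefore contains every constraint violated at the start of the round. By Lemma 1.2, those violated at its end are at distance exactly $s$ from $F$. They lie in the blocks of the other color, at most two in each block.

From the third round on, each set $W_a$ thus contains at most two violated constraints. Lemma 2.1 now allows $\kappa=\kappa_2$, and each round multiplies $r_I$ by at most $(3\kappa_2^p/R)^{1/p}\le1/2$.

The bounds for the lengths of the steps add up to at most $Kr_I(x)$, where $K:=\kappa_{L+1}(1+\gamma+2\gamma^2)$. Hence all the balls used lie in $\Omega$, and the iterates converge to a point of $M_I$ within this distance of $x$. □

## 3 A metric condition on small subsystems

Above the dimension threshold, single additions give too little information. We now assume the metric inequality itself on small subsystems. The relevant property of the graph is the following one.

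**Definition 3.1** *The graph $G$ is $(R,L,\varepsilon)$-sparsifiable if every finitely supported probability measure on its vertices gives mass at least $1-\varepsilon$ to some union of sets that have diameter at most $L$ and mutual distances greater than $R$. It has the metric sparsification property if, for every integer $R\ge1$ and every $\varepsilon\in(0,1)$, this holds for some $L$.*

This property was introduced in [5]. For connected graphs of bounded degree it is equivalent to Yu's property A, by [4] and [16]. It holds for lattices, trees and planar graphs (see below), and it fails for expanders [4]. Our proofs use only the definition.

**Theorem 3.2 (finite-size criterion)** *Let $R\ge1$ be an integer and let $G$ be $(2R+1,L,\varepsilon)$-sparsifiable. Consider a system on $G$ whose subsystems of diameter at most $L+2R$ satisfy the metric inequality with constant $\kappa$ on $\Omega$. Put*
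$$\theta:=\Big(\varepsilon+\frac{\sigma\kappa^p}R\Big)^{1/p}\qquad\text{or, if all }r_i\text{ are convex,}\qquad\theta:=\varepsilon^{1/p}+\frac{\sigma^{1/p}\kappa}R.$$
*If $\theta<1$ and $K>\kappa/(1-\theta)$, then $d(x,M_I)\le Kr_I(x)$ at every $K$-admissible point.*

**Proof.** Increase $\kappa$ slightly, keeping $\theta<1$ and $K>\kappa/(1-\theta)$. Then $D(x,\kappa r_J(x))$ meets $M_J$ for every $x\in\Omega$ and every $J$ of diameter at most $L+2R$. It is enough to find, for each $x\in\Omega\setminus M_I$, a point $x'$ with
$$\|x'-x\|\le\kappa r_I(x),\qquad r_I(x')\le\theta r_I(x).\tag{3.1}$$
Indeed, starting at a $K$-admissible point $x$, iteration of (3.1) stays in $D(x,Kr_I(x))$ and converges to a point of $M_I$.

Apply Definition 3.1 to the weights $r_j(x)^p/r_I(x)^p$. We obtain $F=\bigcup_aF_a$ with $\sum_{j\notin F}r_j(x)^p\le\varepsilon r_I(x)^p$, and Lemma 1.3 gives $z$ and $s$. By Lemmas 1.2 and 1.3, the point $x'=x+z^s$ satisfies (3.1) with the first value of $\theta$.

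If the residuals are convex, put $\chi(t):=(1-t/R)^+$ and $x'_v:=x_v+\chi(h(v))z_v$. Fix $j\in I$ and let $t=\varrho(j,F)$. We have $r_j(x+\chi(t)z)\le(1-\chi(t))r_j(x)$, by convexity if $t\le R$ and trivially otherwise. By (1.3), $\|x'-x-\chi(t)z\|_j\le\|z\|_j/R$. Hence
$$r_j(x')\le(1-\chi(t))\,r_j(x)+\|z\|_j/R.$$
The first term vanishes for $j\in F$. Minkowski's inequality and (1.2) give (3.1) with the second value of $\theta$. □

For $\Omega=X$, feasibility of the whole system is part of the conclusion. For fixed $\Delta$, $L$ and $R$, the subsystems to be tested have bounded size, and their number grows at most linearly with $|I|$. We now show that the assumption on the graph cannot be weakened.

**Theorem 3.3 (locality of the metric inequality)** *Let $1<p<\infty$. The following assertions are equivalent, all metric inequalities being understood on $X$:*

*(i) $G$ has the metric sparsification property;*

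*(ii) for all $0<\kappa<K$ there is $L$ such that every system on $G$ whose subsystems of diameter at most $L$ satisfy the metric inequality with constant $\kappa$ satisfies it with constant $K$;*

*(iii) for every $\kappa>0$ there are $L$ and $K$ for which the implication in (ii) holds for all finite dimensional systems of hyperplanes on $G$, with $r_i=d(\cdot,M_i)$.*

**Proof.** (i) ⇒ (ii) In Theorem 3.2, take $\varepsilon$ small and $R$ large.

(ii) ⇒ (iii) This is immediate.

(iii) ⇒ (i) Suppose that (i) fails for some $R$ and $\varepsilon$. Put
$$\beta:=\sum_{n=0}^R(2\Delta^2)^n,\qquad\eta:=\frac\varepsilon{2\beta},\qquad\gamma:=\frac{2q\Delta^2}\eta,\qquad\kappa:=\gamma\sigma^{1/q}.$$
We show that (iii) fails for this $\kappa$. Fix any $L$, and take a probability measure $w_0$ for which Definition 3.1 fails with $(R,L,\varepsilon)$. Define
$$w(u):=\sum_aw_0(a)(2\Delta)^{-\varrho(u,a)}.$$
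Then $w\ge w_0$, and $w(u)\le2\Delta w(v)$ for adjacent $u,v$. A sphere of radius $n$ has at most $\Delta^n$ vertices. Hence the total mass of $w$ is at most $2$, and $w(G(Z,R))\le\beta w(Z)$ for every set $Z$.

For $E\subset U$, let $\operatorname{bd}_UE$ be the set of vertices in $U\setminus E$ adjacent to $E$. We claim that the finite set $U_0:=G(\operatorname{supp}w_0,R)$ has a nonempty subset $U$ such that
$$w(\operatorname{bd}_UE)>\eta\,w(E)\quad\text{whenever }\emptyset\ne E\subset U,\ \operatorname{diam}E\le L.\tag{3.2}$$
We use the exhaustion argument of [4, Theorem 3.8]. Start with $U=U_0$. As long as some $E$ violates (3.2), remove $E\cup\operatorname{bd}_UE$ from $U$.

Suppose that this exhausts $U_0$. Then $U_0$ is partitioned into sets $E_a$ of diameter at most $L$, with no edges between them, and a set $Z$ with $w(Z)\le2\eta$. Put $F_a:=(E_a\cap\operatorname{supp}w_0)\setminus G(Z,R)$. A path of length at most $R$ that starts in $F_a$ stays in $U_0\setminus Z$, and hence in $E_a$. So the sets $F_a$ are at mutual distances greater than $R$. The $w_0$-mass outside their union is at most $w(G(Z,R))\le2\beta\eta=\varepsilon$. This contradicts the choice of $w_0$ and proves the claim.

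We now construct a system with $I=U$. Orient each edge $e=uv$ with both ends in $U$, attach a real variable $x_e$ to it, and put $c_e:=\min\{w(u),w(v)\}>0$. Fix $u_0\in U$ and $\delta\in(0,1]$, and introduce one more variable $x_0$. Define $M_u:=\ker a_u$, where
$$a_u(x):=\sum_{e\ni u}\pm\Big(\frac{c_e}{w(u)}\Big)^{1/q}x_e+\delta\,\mathbf 1_{u=u_0}\,x_0,$$
and the sign is positive for edges leaving $u$ and negative for edges entering it. By (3.2), every vertex of $U$ has a neighbor in $U$. Therefore $1/(2\Delta)\le\|a_u\|^q\le\sigma$, and $r_u(x)=|a_u(x)|/\|a_u\|$.

Let $\operatorname{diam}J\le L$, and let $\lambda\in\mathbb R^U$ vanish outside $J$. Put $f_u:=\lambda_uw(u)^{-1/q}$ and $\xi:=\sum_u\lambda_ua_u$. The coefficient of $x_e$ in $\xi$ is $\pm c_e^{1/q}(f_u-f_v)$. For $t>0$, the set $E_t:=\{u\mid|f_u|^q>t\}$ lies in $J$. By (3.2), the edges between $E_t$ and $U\setminus E_t$ have total weight $\sum c_e\ge\eta w(E_t)/(2\Delta)$. Integration in $t$ and Hölder's inequality give
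$$\begin{aligned}\frac\eta{2\Delta}\|\lambda\|_q^q&\le\sum_{e=uv}c_e\big||f_u|^q-|f_v|^q\big|\\&\le q\sum_{e=uv}c_e|f_u-f_v|\max\{|f_u|,|f_v|\}^{q-1}\le q\,\|\xi\|\,\big(\Delta\|\lambda\|_q^q\big)^{1/p},\end{aligned}$$
where $\|\lambda\|_q$ is the $\ell^q$ norm. Thus $\|\lambda\|_q\le\gamma\|\xi\|$. By duality,
$$d(x,M_J)=\max\{\xi(x)\mid\xi\in\operatorname{span}\{a_u\}_{u\in J},\ \|\xi\|\le1\}\le\gamma\Big(\sum_{u\in J}|a_u(x)|^p\Big)^{1/p}\le\kappa\,r_J(x).$$

On the other hand, $\sum_uw(u)^{1/q}a_u(x)=\delta w(u_0)^{1/q}x_0$, so $x_0=0$ on $M_U$. The point with $x_0=1$ and all $x_e=0$ has $d(x,M_U)\ge1$ and $r_U(x)\le(2\Delta)^{1/q}\delta$. Since $\delta$ is arbitrary, no $K$ works for this $L$. □

On many graphs, $L$ can be taken proportional to $R$: for some integer $c\ge1$ and some $\varepsilon<1$,
$$G\text{ is }(R,cR,\varepsilon)\text{-sparsifiable for every integer }R\ge1.\tag{3.3}$$
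On $\mathbb Z^\nu$, take the $2R$-periodic array of cubes of side $R$. One of its translates has mass at least $2^{-\nu}$. On a rooted tree, take every second layer of $R$ consecutive generations, choosing the parity with the larger mass. Within each layer, group the vertices by their ancestor $R$ generations above the layer, leaving the top layer whole. This gives $c=4$ and $\varepsilon=1/2$. Planar graphs also satisfy (3.3), because they have finite Assouad-Nagata dimension [3]: for every $R$ they are covered by a fixed number of $R$-separated families of sets of diameter $O(R)$.

**Corollary 3.4** *Assume (3.3). There are $c_0,C_0>0$, depending only on $c,\varepsilon,\Delta,p$, with the following property. Suppose that, for one $n$, all subsystems of diameter at most $n$ satisfy the metric inequality on $X$ with a constant $\kappa$ such that*
$$1\le\kappa\le c_0\,n^{1/p}\qquad\text{or, if all }r_i\text{ are convex,}\qquad1\le\kappa\le c_0\,n.$$
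*Then the whole system satisfies it on $X$ with constant $C_0\kappa$.*

**Proof.** Take $c_0\le1/(5c)$, which forces $n\ge5c$. For $R:=\lfloor n/(5c)\rfloor\ge n/(10c)$ we have $c(2R+1)+2R\le n$. In both cases of Theorem 3.2, $\theta\le\varepsilon^{1/p}+10c\,c_0\sigma^{1/p}$. For small $c_0$ this is at most $(1+\varepsilon^{1/p})/2$, and we may take $C_0=3/(1-\varepsilon^{1/p})$. □

Both orders are sharp on $\mathbb Z$, and hence on every lattice $\mathbb Z^\nu$.

**Example 3.5** Take real variables $x_0,\dots,x_m$, $I=\{1,\dots,m\}$ and $r_i=d(\cdot,M_i)$. A subsystem splits into intervals with disjoint variables, so it is enough to estimate an interval $J$ of $k$ constraints.

1. Let $M_i=\{x\mid x_{i-1}=x_i\in\{0,1\}\}$, and let $(t_i,t_i)$ be an admissible pair nearest to $(x_{i-1},x_i)$. If the $t_i$, $i\in J$, all agree, then $d(x,M_J)\le r_J(x)$. Otherwise $r_i(x)+r_{i+1}(x)\ge1$ for two consecutive indices, so $r_J(x)\ge1/2$. Rounding the variables to $\{0,1\}$ and then making them equal gives
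$$d(x,M_J)\le r_J(x)+(k+1)^{1/p}\le\big(1+2(k+1)^{1/p}\big)r_J(x).$$
Thus subsystems of diameter $n$ have constants $O(n^{1/p})$. The constant of the whole system is unbounded: for odd $m$, the point whose first half is $0$ and whose second half is $1$ has $r_I(x)=1$ and $d(x,M_I)=((m+1)/2)^{1/p}$.

2. Let $M_i=\{x\mid x_{i-1}=x_i\}$. Making all variables of $J$ equal to the first one gives $d(x,M_J)\le2k\,r_J(x)$, so subsystems of diameter $n$ have constants $O(n)$. The point with $x_i=i$ shows that the constant of the whole system is of order $m$.

## 4 Consequences in optimization

Repeated use of the penalization in [7, Theorem 4.4] gives parameters that grow exponentially with the number of constraints. The preceding results remove this dependence. In this section, $\Omega$ is a neighborhood of $\bar x\in M_I$.

**Theorem 4.1 (penalty for many constraints)** *Let $\bar x$ be a local minimum point for $f:X\to\mathbb R$ on $M_I$.*

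*(i) Suppose that $f$ is $\ell$-Lipschitz near $\bar x$, and that the hypotheses of one of Theorems 2.3, 2.5 (i), 2.7 and 3.2 hold, with the corresponding constant $K$. Then $\bar x$ is an unconstrained local minimum point for $f+\ell Kr_I$.*

*(ii) Suppose that the hypotheses of Theorem 2.3 hold and that $|f(y)-f(x)|\le\sum_{j\in I}\ell_j\|y-x\|_j$ for $x,y$ near $\bar x$, where $\ell_j\ge0$. Then $\bar x$ is an unconstrained local minimum point for $f+\sum_{i\in I}\pi_ir_i$, where*
$$\pi_i:=8\mu\sum_{j\in I}2^{-\varrho(i,j)/R}\ell_j\le K\max_j\ell_j.$$

**Proof.** (i) By Clarke's penalization principle [6, Proposition 2.4.3], $\bar x$ is a local minimum point for $f+\ell d(\cdot,M_I)$. Near $\bar x$ we have $d(\cdot,M_I)\le Kr_I$, and both sides vanish at $\bar x$.

(ii) For $x$ near $\bar x$, take $y\in M_I$ from Theorem 2.3. Since $y\to\bar x$ as $x\to\bar x$, estimate (2.4) gives
$$f(\bar x)\le f(y)\le f(x)+\sum_j\ell_j\|y-x\|_j\le f(x)+\sum_i\pi_ir_i(x).$$
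The bound on $\pi_i$ follows from $K=8\mu\Gamma$. □

Part (ii) covers sums of local cost functions, whose overall Lipschitz constant may grow with the size of the problem.

**Theorem 4.2** *Let $X$ be an Asplund space and $r_i=d(\cdot,M_i)$. In either case of Theorem 4.1 there are $u_i^*\in N(M_i,\bar x)$ such that*
$$-\sum_{i\in I}u_i^*\in\partial f(\bar x).$$
*In case (i) the vector $(\|u_i^*\|)_{i\in I}$ has $\ell^q$ norm at most $\ell K$. In case (ii), $\|u_i^*\|\le\pi_i$ for every $i$.*

**Proof.** Apply the generalized Fermat rule to the penalized function, followed by the sum and chain rules for locally Lipschitz functions [13, Section 3.2.1]. In case (i), regard $r_I$ as the composition of $(r_i)_{i\in I}$ with the convex function $t\mapsto(\sum_i(t_i^+)^p)^{1/p}$. We obtain
$$0\in\partial f(\bar x)+\sum_it_i\,\partial r_i(\bar x),$$
where $t\ge0$ has $\ell^q$ norm at most $\ell K$ in case (i), and $t=\pi$ in case (ii). It remains to use $\partial r_i(\bar x)\subset N(M_i,\bar x)\cap D(0,1)$. □

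Finally, we return to smooth problems. Write $\nabla_jf$ for the partial gradient with respect to the variables in $V_j$.

**Corollary 4.3** *Under the hypotheses of Theorem 2.5 (i), let $\bar x$ be a local minimum point on $M_I$ for a continuously differentiable function $f$. Then there are multipliers $\lambda_i$, with $\lambda_i\ge0$ and $\lambda_ig_i(\bar x)=0$ for the inequalities, such that*
$$\nabla f(\bar x)+\sum_{i\in I}\lambda_i\nabla g_i(\bar x)=0,\qquad|\lambda_i|\le16\mu\sum_{j\in I}2^{-\varrho(i,j)/R}\|\nabla_jf(\bar x)\|.$$

**Proof.** For every $\varepsilon>0$, the estimate on $f$ in Theorem 4.1 (ii) holds with $\ell_j=\|\nabla_jf(\bar x)\|+\varepsilon$. By Lemma 2.4, that theorem applies with $2\mu$ in place of $\mu$. The set $\partial r_i(\bar x)$ is contained in $[-1,1]\nabla g_i(\bar x)$ for an equality and in $[0,1]\nabla g_i(\bar x)$ for an active inequality, and it equals $\{0\}$ for an inactive one. The Fermat and sum rules give multipliers with $|\lambda_i|\le\pi_i$. Let $\varepsilon\downarrow0$ and take a convergent subsequence. □

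**Remark 4.4** Corollary 4.3 fails on $\mathbb Z^\nu$ for $\nu>q$, and in particular on $\mathbb Z^3$ with the Euclidean norm. In Theorem 2.5 (ii)(b) there are no multipliers. In the systems of Theorem 2.5 (ii)(a), the origin minimizes $f(x)=c\operatorname{div}_{w_0}x$, and the unique multipliers are $\lambda_u=1$ for all $u\in I$. They do not decay, although $f$ involves only the edges at one vertex.

## 5 Concluding remarks

Whether a large system can be qualified by testing its small parts depends on how the constraints are coupled. For smooth scalar constraints on a lattice, single additions are enough exactly up to dimension $p/(p-1)$. For arbitrary closed sets and $1<p<\infty$, the metric inequality on small subsystems is enough exactly on graphs with the metric sparsification property. In both cases the penalty parameters and the multiplier bounds are independent of the number of constraints.

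One case is not settled here. For arbitrary closed sets on $\mathbb Z^\nu$ with $2\le\nu\le q$, our result on single additions assumes (2.2). We do not know whether (2.1) alone is sufficient in that range, even for convex sets.
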